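\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Os}{O^{*}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\He}{He}

\title{Truthful Linear Regression Cannot Pool Large Data Sets}
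\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents each hold $m$ labeled examples in $\R^d$ and that one linear model is fit to the labels they report. Features are public, there are no payments, and each agent wants small squared error on its own data. Pooling honest reports reduces the estimation error by a factor of $n$. Truthful mechanisms are known to achieve a gain of this order when each agent has one example, when $d=1$, or when all agents have the same feature vectors.

We show that in the standard Gaussian model the gain disappears entirely. Let $d\ge2$, let the features be i.i.d.\ Gaussian, and let $m\ge(nd/\eta)^{O(1)}$. With probability at least $1-\eta$ over the features, every truthful mechanism has worst-case risk at least $1-O(\eta)$ times that of fitting one agent's data and discarding the rest. The bound covers all randomized mechanisms that are truthful in expectation. It does not assume continuity, anonymity or unanimity.

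We also determine, up to $\mathrm{poly}(n,d)$ factors, how much manipulation must be tolerated before pooling becomes possible. The lower bound persists if lying may reduce an agent's excess loss by a fraction $1/(m\cdot\mathrm{poly}(n,d))$. A fraction $O((d+\log n)/m)$ suffices to recover the pooled rate.
\end{abstract}

\section{Introduction}

We study linear regression on data supplied by agents who care which model is learned. Hospitals that train a shared predictor, for example, would each like it to work well on their own patients. An agent who exaggerates its labels can pull the least-squares fit toward its own optimum. Following \citet*{DFP10}, we ask for a learning rule under which such lies never help, and we ask how accurate such a rule can be.

\begin{problem}[Regression from Strategic Sources]\label{prob:main}
Agent $i\in[n]$ has a public design matrix $X_i\in\R^{m\times d}$ and private labels
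\[
y_i=X_i(\beta^*+\xi_i)+\omega_i,\qquad \xi_i\sim\cN(0,\nu^2I_d),\quad \omega_i\sim\cN(0,\sigma^2I_m),
\]
with all noise vectors independent. A mechanism receives reported labels and outputs a single, possibly random, $\beta\in\R^d$. Agent $i$ suffers the excess loss
\[
\ell_i(\beta)=\tfrac1m\Bigl(\norm{X_i\beta-y_i}^2-\min_{\beta'}\norm{X_i\beta'-y_i}^2\Bigr).
\]
The designer wants to minimize the risk $\sup_{\beta^*\in\R^d}\E\norm{\beta-\beta^*}^2$ under honest reports.
\end{problem}

Setting $\nu=0$ gives the textbook linear model. When $\nu>0$, the agents' populations differ. We write $v=\nu^2+\sigma^2/m$ and assume $v>0$. The mechanism may depend on $\nu$, $\sigma$ and all the designs.

\begin{definition}[Truthfulness]\label{def:truthful}
A mechanism $\cM$ is \emph{$\gamma$-truthful} if, for every agent $i$, every profile $y$ and every misreport $y_i'$,
\[
\E\,\ell_i\bigl(\cM(y_i,y_{-i})\bigr)\le(1+\gamma)\,\E\,\ell_i\bigl(\cM(y_i',y_{-i})\bigr).
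\]
Here $\ell_i$ is computed from the true labels $y_i$, and the expectations are over the mechanism's coins. We call $\cM$ \emph{truthful} if it is $0$-truthful.
\end{definition}

This is dominant-strategy truthfulness in expectation. It includes deterministic strategyproof mechanisms and all lotteries over them.

With isotropic features and large $m$, pooled least squares has risk about $vd/n$ but is not truthful. A \emph{dictator}, which returns the least-squares fit of agent $1$, is truthful and has risk about $vd$. In several cases truthfulness costs only a constant factor relative to pooling. If each agent has one example, least absolute deviations is truthful \citep{DFP10}. If $d=1$, the median of the local fits is truthful \citep{Mou80}. If all the designs are equal, so is the coordinate-wise median in a suitable basis \citep{BJ83}.

These results leave out the usual setting of collaborative learning, where there are several features and each agent has its own sample. For several features and several points per agent, \citet{DFP10} conjectured that deterministic, surjective, strategyproof mechanisms under the absolute loss must be dictatorships. Once randomization is allowed there are many other truthful mechanisms, such as mixtures of dictators with votes between fixed models. The statistical question is whether \emph{any} truthful mechanism benefits from having more than one agent. For the squared loss and large local samples, we show that none does.

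\begin{theorem}[Informal, see Theorem~\ref{thm:gaussian}]\label{thm:informal}
Let $d\ge2$ and $m\ge(nd/\eta)^{O(1)}$, and let the features be i.i.d.\ standard Gaussian. With probability at least $1-\eta$ over the features, the smallest risk of a truthful mechanism lies between $(1-\eta)vd$ and $(1+\eta)vd$.
\end{theorem}

The agents here draw their features from the same distribution. Sampling noise in their Gram matrices is enough to move the optimal risk from $O(vd/n)$ to $vd$. We derive this from a statement about fixed designs, Theorem~\ref{thm:main}.

The lower bound survives a small amount of manipulation, and we find the right dependence of this amount on $m$.

\begin{theorem}[Informal, see Theorem~\ref{thm:gaussian}]
The lower bound of Theorem~\ref{thm:informal} holds for all $\gamma$-truthful mechanisms with $\gamma\le(nd/\eta)^{-O(1)}/m$. On the other hand, with high probability the coordinate-wise median is $O((d+\log n)/m)$-truthful and has risk $O(vd/n)$.
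\end{theorem}

Our argument needs $m$ to be polynomially large in $n$, and it uses the fact that $\beta^*$ is unrestricted. It does not decide what happens when $m\ge d$ is fixed and $n\to\infty$. It also does not address the absolute loss.

\subsection{Our Techniques}

\paragraph{Background: Noise as a Payment}
Let $A_i=X_i^TX_i/m$, let $\theta_i$ be agent $i$'s least-squares fit, and let $g_i=A_i\theta_i$. Suppose the output has mean $\mu$ and second moment matrix $Q$. Then agent $i$ wants to maximize
\[
u_i=\ip{g_i,\mu}-\tfrac12\ip{A_i,Q}.
\]
This is the utility of a buyer in an auction who has value vector $g_i$, receives allocation $\mu$ and pays $\frac12\ip{A_i,Q}$. A randomized mechanism can therefore charge agents by adding noise. Truthfulness gives the usual envelope identity $\nabla_{g_i}u_i=\mu$ \citep{Mye81,Roc87}. When the $A_i$ are close to $I$, all agents pay nearly the same amount, $\frac12\tr Q$. At $\beta^*=0$, the expectation of $\tr Q$ is the estimation error.

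\paragraph{Beating a Dictator Takes Three Agents}
We first average the mechanism over translations, so that shifting every $\theta_i$ shifts the output by nearly the same vector. The envelope identity and Gaussian integration by parts then split the risk into the dictator's risk and a correction. The correction involves only the mixed derivatives of $\mu$ in the reports of \emph{three distinct agents}. The median has such interactions: whether one agent is pivotal depends jointly on where the others lie.

\paragraph{Three Agents Must Share an Axis}
Write $A_i=I+\eps E_i$. Shifting every $\theta_i$ by $z$ moves $g_i$ by $z+\eps E_iz$. Since $\mu$ is a gradient in each $g_i$, its derivative tensors are symmetric. We antisymmetrize the derivative of the shift identity. The leading term then cancels, and we can divide by $\eps$. What remains is a constraint that involves the $E_i$ and does not weaken as $\eps\to0$.

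We combine this constraint with the near-equality of the payments. It follows that $E_i-E_k$ and $E_j-E_k$ can be moved freely between the arguments of the interaction tensor of agents $i,j,k$. A variational argument shows that this tensor is negligible unless the two matrices have an approximate common eigenvector. Random designs have none.

\paragraph{Avoiding Regularity Assumptions}
Truthful mechanisms need not be continuous. We only differentiate Gaussian convolutions of their moments, and we use only a bounded number of derivatives. This keeps all losses polynomial and lets the same proof handle approximate truthfulness.

\subsection{Related Work}

\paragraph{Strategyproof Regression}
The model is due to \citet{DFP10}; see also \citet{PP04}. Most later work gives each agent one example. \citet*{CPPS18} construct families of group strategyproof mechanisms for that case and prove a lower bound of $2$ on the approximation ratio for the empirical squared loss. \citet*{HPMTC26} show that the optimal ratio is $d+1$, even among lotteries over strategyproof mechanisms. These bounds concern worst-case labels and are compatible with consistent estimation. Our bound concerns Gaussian data, applies to truthfulness in expectation, and shows a gap that grows with $n$.

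\citet*{CPS16} study the statistical error of truthful estimators in one dimension. \citet*{EFGH23} study multiplicative approximate truthfulness of the geometric median, including for agents with skewed norms.

\paragraph{Dictatorship Theorems}
The closest precursor is the theorem of \citet{BJ83}. Coordinate-wise medians are strategyproof for separable quadratic preferences, but admitting nonseparable ones forces a deterministic, unanimous, strategyproof rule to be a dictatorship. \citet{Gib77} and \citet*{DPS02} prove random-dictatorship theorems for rich preference domains. In these results the shape of each agent's preferences is private and ranges over a large set. In our problem each agent has one fixed, public quadratic form, and the mechanism may be tailored to it.

\paragraph{Tools}
Besides the envelope identity, we use two classical ideas. Cross-differentiating payment identities is the method behind impossibility results for budget balance \citep{GL79}. Averaging over translations is the Hunt--Stein argument of minimax theory \citep{LC98}.

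\section{Main Result and Analysis}\label{sec:main}

We work with a reduced form of Problem~\ref{prob:main}; Section~\ref{sec:gaussian} gives the reduction. Agent $i$ has a public positive definite matrix $A_i$, a private vector $\theta_i\in\R^d$, and loss
\[
\ell_i(\beta)=(\beta-\theta_i)^TA_i(\beta-\theta_i).
\]
A mechanism is a Markov kernel from profiles $\theta\in(\R^d)^n$ to $\R^d$. Definition~\ref{def:truthful} applies with $\theta_i$ as the report. Given covariance matrices $\Sigma_i$, we set
\[
\Risk(\cM)=\sup_{\beta^*\in\R^d}\E\norm{\cM(\theta)-\beta^*}^2,
\qquad\theta_i\sim\cN(\beta^*,\Sigma_i)\text{ independently.}
\]

For a unit vector $x$, let $\Pi_x=I-xx^T$. Note that $\Pi_xBx=0$ exactly when $x$ is an eigenvector of $B$.

\begin{definition}[Misaligned]\label{def:misaligned}
Symmetric matrices $E_1,\dots,E_n$ are \emph{$\Delta$-misaligned} if, for all distinct $i,j,k$ and all unit vectors $x$,
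\[
\max\bigl\{\norm{\Pi_x(E_i-E_k)x},\ \norm{\Pi_x(E_j-E_k)x}\bigr\}\ge\Delta .
\]
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $n\ge1$, $d\ge2$, $\eps,\eta,\Delta\in(0,1)$, $\gamma\ge0$ and $N=nd/\eta$. Suppose that
\begin{itemize}
\item $A_i=I+\eps E_i$, where $\norm{E_i}\le1$ and the $E_i$ are $\Delta$-misaligned;
\item $\norm{\Sigma_i-I}\le2\eps$ for all $i$; and
\item $\delta:=\eps+\sqrt\gamma/\eps$ satisfies $\delta\le\Delta N^{-C_0}$.
\end{itemize}
Then every $\gamma$-truthful mechanism $\cM$ has $\Risk(\cM)\ge(1-\eta)d$.
\end{theorem}

A dictator has risk $\tr\Sigma_1\le(1+2\eps)d$, so the leading constant is optimal.

Through the end of Section~\ref{sec:interactions} we assume the hypotheses of Theorem~\ref{thm:main}. We also assume $\Risk(\cM)\le d$, since otherwise there is nothing to prove. Replacing $\gamma$ by $\max\{\gamma,\eps^4\}$ at most doubles $\delta$, so we may assume $\gamma>0$. Note that $N\ge2$ and $\sqrt\gamma\le\delta$. For $C_0$ large we have $\eps,\gamma\le1/(4n)$.

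\subsection{Averaging and Smoothing}

Bounded risk and truthfulness control the output on every profile.

\begin{lemma}[Growth]\label{lem:growth}
For all $\theta\in(\R^d)^n$ and $b\in\R^d$,
\[
\bigl(\E\norm{\cM(\theta)-b}^2\bigr)^{1/2}\le2\sqrt d+6\sum_i\norm{\theta_i-b}.
\]
\end{lemma}

For $b\in\R^d$, define $\cM_b(\theta)=\cM(\theta_1+b,\dots,\theta_n+b)-b$. Let $\cM'$ be the mechanism that draws $b\sim\cN(0,\gamma^{-1}I)$ and runs $\cM_b$. Each $\cM_b$ is $\gamma$-truthful and has the same risk as $\cM$. Hence $\cM'$ is $\gamma$-truthful and $\Risk(\cM')\le\Risk(\cM)$.

We index profiles by $g=(g_1,\dots,g_n)\in\R^{nd}$, where $g_i=A_i\theta_i$. Define
\[
\mu(g)=\E\,\cM'(\theta),\qquad Q(g)=\E\,\cM'(\theta)\cM'(\theta)^T,\qquad F(g)=\tr Q(g)\ge0,
\]
and
\[
u_i(g)=\ip{g_i,\mu(g)}-\tfrac12\ip{A_i,Q(g)}.
\]
Call a measurable function \emph{moderate} if its magnitude is at most $N^{c}(1+\norm g^2)$ for an absolute constant $c$. By Lemma~\ref{lem:growth}, the functions $\mu$, $Q$, $F$ and $u_i$ are moderate. So is $\mu_b(g):=\E\,\cM_b(\theta)$, uniformly in $b$.

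Let $Z\sim\cN(0,I_{nd})$. For a scale $s\in[1/N,1]$, the \emph{smoothing} of $f$ is
\[
\bar f(g)=\E f(g+sZ).
\]
For $a\in\R^d$, let $\partial_{i,a}$ denote the derivative with respect to $g_i$ in direction $a$. Direction vectors always have norm at most $2$.

\paragraph{Error Notation}
A number is $\Os(\rho)$ if its magnitude is at most $N^c\rho$ for an absolute constant $c$. A smooth function of $g$ is $\Os(\rho)$ if, for every $r\ge0$, its partial derivatives of order $r$ \emph{at $g=0$} have magnitude at most $N^{c_r}\rho$, where $c_r$ depends only on $r$. These bounds are uniform in $s$, the agents and the directions. The exponents do not depend on $C_0$.

The class of $\Os(\rho)$ functions is closed under differentiation, multiplication by a coordinate of $g$, and sums of $N^{O(1)}$ terms. The smoothing of a moderate function is $\Os(1)$ by Fact~\ref{fact:smoothing}.

\subsection{Proof of Theorem~\ref{thm:main}}

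\begin{definition}[Interactions]\label{def:interaction}
For agents $i,j,k$, not necessarily distinct, let $T_{ijk}$ be the symmetric $4$-linear form on $\R^d$ determined by
\[
T_{ijk}(x,x,x,x)=\partial_{i,x}\partial_{j,x}\partial_{k,x}\ip{x,\bar\mu}(0).
\]
Let $t_{ijk}=\sum_{p,q\in[d]}T_{ijk}(e_p,e_p,e_q,e_q)$.
\end{definition}

Both $T_{ijk}$ and $t_{ijk}$ depend on $s$, and both are invariant under permutations of $(i,j,k)$. The theorem follows from two lemmas, which we prove in Section~\ref{sec:interactions}. The first says that only interactions among three distinct agents can reduce the risk. The second says that these interactions are negligible.

\begin{lemma}[Risk Identity]\label{lem:risk}
Let $\Phi(s)=\E F(sZ)$. For all $s\in[1/N,1]$,
\[
\Phi'(s)=2sd+s^3\sum_{i,j,k\text{ distinct}}t_{ijk}+\Os(\delta).
\]
\end{lemma}

\begin{lemma}[No Three-Way Interactions]\label{lem:vanish}
For all $s\in[1/N,1]$ and all distinct $i,j,k$, we have $t_{ijk}=\Os(\delta/\Delta)$.
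\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two lemmas give $\Phi'(s)=2sd+\Os(\delta/\Delta)$. We integrate from $1/N$ to $1$ and use $\Phi(1/N)\ge0$ to obtain
\[
\Phi(1)\ge d(1-N^{-2})-\Os(\delta/\Delta).
\]
When $\beta^*=0$, the profile $g$ has law $\cN(0,V)$, where $V$ is block diagonal with blocks $A_i\Sigma_iA_i$. We have $\norm{V-I}\le(1+\eps)^2(1+2\eps)-1\le6\eps$. Since $F$ is moderate, Fact~\ref{fact:chi} gives
\[
\Risk(\cM)\ge\Risk(\cM')\ge\E_{g\sim\cN(0,V)}F(g)\ge\Phi(1)-\Os(\eps).
\]
Thus $\Risk(\cM)\ge d(1-N^{-2})-N^{c-C_0}$ for an absolute constant $c$. Since $1/N\le\eta/2$, this is at least $(1-\eta)d$ once $C_0\ge c+1$.
\end{proof}

\section{First-Order Identities}\label{sec:first}

In this section we prove Lemma~\ref{lem:growth} and two identities for the smoothed mean. For $z\in\R^d$, define the operators
\[
\sS_z=\sum_{l=1}^n\partial_{l,z}\qquad\text{and}\qquad\sD_z=\sum_{l=1}^n\partial_{l,E_lz}.
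\]
Then $\sS_z+\eps\sD_z$ is the derivative along a common shift of all the $\theta_l$ in direction $z$.

\begin{lemma}[Envelope Identity]\label{lem:envelope}
For all $i$ and $a$, we have $\partial_{i,a}\bar u_i=\ip{a,\bar\mu}+\Os(\sqrt\gamma)$.
\end{lemma}

\begin{lemma}[Shift Identity]\label{lem:shift}
For all $z$, we have $(\sS_z+\eps\sD_z)\bar\mu=z+\Os(\sqrt\gamma)$. In particular, $\sS_z\bar\mu=z+\Os(\delta)$.
\end{lemma}

We use Lemma~\ref{lem:envelope} through the following consequences. For a vector field $W$, write $\ip{\nabla_i,W}=\sum_p\partial_{i,e_p}W_p$.

\begin{corollary}\label{cor:first}
The following hold.
\begin{enumerate}
\item[(i)] For $r\le3$ and any agents $i_1,\dots,i_r$, permuting the vectors $a_0,\dots,a_r$ changes the function $\partial_{i_1,a_1}\cdots\partial_{i_r,a_r}\ip{a_0,\bar\mu}$ by $\Os(\sqrt\gamma)$. Consequently,
\begin{equation}\label{eq:tensor}
\partial_{i,a_1}\partial_{j,a_2}\partial_{k,a_3}\ip{a_0,\bar\mu}(0)=T_{ijk}(a_0,a_1,a_2,a_3)+\Os(\sqrt\gamma).
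\end{equation}
\item[(ii)] For all $i$ and $a$,
\begin{equation}\label{eq:payment}
\partial_{i,a}\bar F=2\ip{g_i+s^2\nabla_i,\ \partial_{i,a}\bar\mu}+\Os(\delta).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:envelope}, $\partial_{i,a}\ip{a_0,\bar\mu}=\partial_{i,a}\partial_{i,a_0}\bar u_i+\Os(\sqrt\gamma)$. The main term is symmetric in $a$ and $a_0$. Since derivatives commute, we may exchange $a_0$ with any other $a_h$ at cost $\Os(\sqrt\gamma)$. These transpositions generate all permutations. Averaging over the permutations gives Equation~\eqref{eq:tensor}.

For (ii), Fact~\ref{fact:smoothing}(ii) gives
\[
\bar u_i=\ip{g_i+s^2\nabla_i,\bar\mu}-\tfrac12\bar F-\tfrac\eps2\ip{E_i,\bar Q}.
\]
The last term is $\Os(\eps)$. Applying $\partial_{i,a}$, we get
\[
\partial_{i,a}\bar u_i=\ip{a,\bar\mu}+\ip{g_i+s^2\nabla_i,\partial_{i,a}\bar\mu}-\tfrac12\partial_{i,a}\bar F+\Os(\eps).
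\]
Comparing this with Lemma~\ref{lem:envelope} proves Equation~\eqref{eq:payment}.
\end{proof}

\subsection{The Output Grows Linearly (Proof of Lemma~\ref{lem:growth})}

\begin{proof}
The expected error at $\beta^*=b$ is at most $d$. Hence some profile $\theta^0$ satisfies $\E\norm{\cM(\theta^0)-b}^2\le d$. Define the hybrid profiles
\[
\theta^i=(\theta_1,\dots,\theta_i,\theta^0_{i+1},\dots,\theta^0_n),
\]
and let $\rho_i=(\E\norm{\cM(\theta^i)-b}^2)^{1/2}$.

At profile $\theta^i$, agent $i$ can misreport so as to produce $\theta^{i-1}$. The spectrum of $A_i$ lies in $[1-\eps,1+\eps]$, so truthfulness implies
\[
\E\norm{\cM(\theta^i)-\theta_i}^2\le\lambda^2\,\E\norm{\cM(\theta^{i-1})-\theta_i}^2,
\qquad\lambda^2=\frac{(1+\gamma)(1+\eps)}{1-\eps}.
\]
The triangle inequality in $L^2$ gives $\rho_i\le\lambda\rho_{i-1}+(1+\lambda)\norm{\theta_i-b}$. Since $\eps,\gamma\le1/(4n)$, we have $\lambda^n\le e^{n(\gamma+3\eps)/2}\le2$. Unrolling the recursion from $\rho_0\le\sqrt d$ proves the lemma.
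\end{proof}

\subsection{The Mean Is a Gradient (Proof of Lemma~\ref{lem:envelope})}

\begin{proof}
We may assume $\norm a=1$. Let $h=\sqrt\gamma$, and let $\mathbf a\in\R^{nd}$ have $a$ in block $i$ and zeros elsewhere.

Consider agent $i$ at the true profile $g\pm h\mathbf a$. Up to a term that does not depend on its report, its expected loss is $-2u_i(g\pm h\mathbf a)$ if it is honest. If it reports $g_i$ instead, the corresponding quantity is $-2\bigl(u_i(g)\pm h\ip{a,\mu(g)}\bigr)$.

By Definition~\ref{def:truthful}, a lie saves at most $\gamma$ times the honest expected loss, and that loss is a moderate function of $g$. So there is a moderate function $K\ge0$ such that, for both signs and all $g$,
\[
w_\pm(g):=u_i(g\pm h\mathbf a)-u_i(g)\mp h\ip{a,\mu(g)}+\gamma K(g)\ge0.
\]

Fix a multi-index $\alpha$. Choose $C_\alpha$, depending only on $|\alpha|$, so that the polynomial $P(z)=C_\alpha(1+\norm z^2)^{|\alpha|}$ dominates $|\He_\alpha(z)|$. Let $\psi(t)=\E[u_i(sZ+t\mathbf a)P(Z)]$. By Fact~\ref{fact:smoothing}(i) and the nonnegativity of $w_\pm$,
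\begin{align*}
s^{|\alpha|}\,|\partial^\alpha\bar w_+(0)|
&=\bigl|\E[w_+(sZ)\He_\alpha(Z)]\bigr|\\
&\le\E\bigl[(w_++w_-)(sZ)\,P(Z)\bigr]\\
&=\psi(h)+\psi(-h)-2\psi(0)+2\gamma\,\E[K(sZ)P(Z)].
\end{align*}
The same fact bounds $|\psi''|$ on $[-1,1]$ by a power of $N$ that depends only on $|\alpha|$. Since $h^2=\gamma$ and $s\ge1/N$, we conclude that $\bar w_+=\Os(\gamma)$.

The derivatives of $\bar u_i$ are polynomially bounded on the unit ball, so Taylor's theorem gives
\[
\bar w_+=h\bigl(\partial_{i,a}\bar u_i-\ip{a,\bar\mu}\bigr)+\Os(\gamma).
\]
Dividing by $h$ proves the lemma.
\end{proof}

\subsection{The Mean Follows Shifts (Proof of Lemma~\ref{lem:shift})}

\begin{proof}
Let $\mathbf z=(A_1z,\dots,A_nz)$. By the definition of $\cM_b$, we have $\mu_b(g+t\mathbf z)-tz=\mu_{b+tz}(g)$. Averaging over $b$ and smoothing gives
\[
\bar\mu(g+t\mathbf z)-tz=\E_{b\sim\cN(tz,\gamma^{-1}I)}\,\bar\mu_b(g).
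\]
We differentiate at $t=0$, letting the derivative on the right act on the Gaussian density:
\[
(\sS_z+\eps\sD_z)\bar\mu-z=\gamma\,\E_{b\sim\cN(0,\gamma^{-1}I)}\bigl[\ip{z,b}\,\bar\mu_b\bigr].
\]
We have $\bar\mu_b=\Os(1)$ uniformly in $b$, and $\gamma\,\E|\ip{z,b}|\le\sqrt\gamma\norm z$. This proves the first statement. The second follows because $\eps\sD_z\bar\mu=\Os(\eps)$.
\end{proof}

\section{Three-Way Interactions}\label{sec:interactions}

We now prove Lemmas~\ref{lem:risk} and~\ref{lem:vanish}. Only the second uses misalignment.

\subsection{Interactions Determine the Risk (Proof of Lemma~\ref{lem:risk})}

\begin{proof}
By Fact~\ref{fact:smoothing}(iii), $\Phi'(s)=s\sum_{i,p}\partial_{i,e_p}^2\bar F(0)$. Take $a=e_p$ in Equation~\eqref{eq:payment}, apply $\partial_{i,e_p}$ again, and evaluate at $g=0$:
\[
\partial_{i,e_p}^2\bar F(0)=2\,\partial_{i,e_p}\bar\mu_p(0)+2s^2\sum_q\partial_{i,e_p}^2\partial_{i,e_q}\bar\mu_q(0)+\Os(\delta).
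\]
Now sum over $i$ and $p$. By Lemma~\ref{lem:shift}, the first terms sum to $2\sum_p\sS_{e_p}\bar\mu_p(0)=2d+\Os(\delta)$. Equation~\eqref{eq:tensor} identifies the second terms, and we obtain
\begin{equation}\label{eq:diagonal}
\Phi'(s)=2sd+2s^3\sum_it_{iii}+\Os(\delta).
\end{equation}

It remains to rewrite the diagonal sum. For all $i,j$ and all unit vectors $x$, Lemma~\ref{lem:shift} gives
\[
\sum_kT_{ijk}(x,x,x,x)=\partial_{i,x}\partial_{j,x}\ip{x,\sS_x\bar\mu}(0)=\Os(\delta).
\]
By Fact~\ref{fact:trace}, $\sum_kt_{ijk}=\Os(\delta)$ for all $i,j$. Since the array $t$ is symmetric, sorting triples by which of their indices coincide gives
\[
2\sum_it_{iii}-\sum_{i,j,k\text{ distinct}}t_{ijk}
=3\sum_{i,k}t_{iik}-\sum_{i,j,k}t_{ijk}.
\]
Both sums on the right are $\Os(\delta)$. Substituting into Equation~\eqref{eq:diagonal} proves the lemma.
\end{proof}

\subsection{The Interactions Vanish (Proof of Lemma~\ref{lem:vanish})}

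We need two claims. The first says that a difference of two designs can be moved between the arguments of an interaction tensor.

\begin{claim}\label{claim:move}
Let $i,j,k$ be distinct and let $B=E_i-E_k$. For all unit vectors $a,b,c,c'$,
\[
T_{ijk}(Ba,b,c,c')-T_{ijk}(a,Bb,c,c')=\Os(\delta).
\]
\end{claim}

\begin{proof}
Define the constant-coefficient operator
\[
\sR=\partial_{j,a}\sD_b-\partial_{j,b}\sD_a .
\]
We first show that $\sR$ nearly annihilates $\bar\mu$. Differentiating the identity in Lemma~\ref{lem:shift} removes its constant term, so
\[
\bigl(\partial_{j,a}\sS_b-\partial_{j,b}\sS_a\bigr)\bar\mu+\eps\,\sR\bar\mu=\Os(\sqrt\gamma).
\]
The first term equals $\sum_l(\partial_{j,a}\partial_{l,b}-\partial_{j,b}\partial_{l,a})\bar\mu$, which is $\Os(\sqrt\gamma)$ by Corollary~\ref{cor:first}(i). Dividing by $\eps$ gives
\begin{equation}\label{eq:R}
\sR\bar\mu=\Os(\sqrt\gamma/\eps)=\Os(\delta).
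\end{equation}

Next we compare the payments of agents $i$ and $k$. Let $W=\partial_{i,c}\partial_{k,c'}\bar\mu$. Since $i\ne k$, Equation~\eqref{eq:payment} gives two expressions for the same mixed derivative:
\[
\tfrac12\partial_{i,c}\partial_{k,c'}\bar F
=\ip{g_i+s^2\nabla_i,W}+\Os(\delta)
=\ip{g_k+s^2\nabla_k,W}+\Os(\delta).
\]
Subtracting them, we get
\begin{equation}\label{eq:Y}
Y:=\ip{g_i-g_k+s^2(\nabla_i-\nabla_k),\ W}=\Os(\delta).
\end{equation}

Finally we apply $\sR$ to $Y$. We have $\sD_z(g_i-g_k)=Bz$. We also have $\partial_{j,z}(g_i-g_k)=0$, because $j\notin\{i,k\}$. The product rule gives
\[
\sR Y=\ip{g_i-g_k+s^2(\nabla_i-\nabla_k),\ \sR W}+\partial_{j,a}\ip{Bb,W}-\partial_{j,b}\ip{Ba,W}.
\]
The left side is $\Os(\delta)$ by Equation~\eqref{eq:Y}. Since $\sR W=\partial_{i,c}\partial_{k,c'}\sR\bar\mu$, the first term on the right is $\Os(\delta)$ by Equation~\eqref{eq:R}. Therefore
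\[
\partial_{j,a}\ip{Bb,W}-\partial_{j,b}\ip{Ba,W}=\Os(\delta).
\]
Evaluating at $g=0$ and applying Equation~\eqref{eq:tensor} proves the claim.
\end{proof}

The second claim says that a nonzero tensor with this property yields an approximate eigenvector. The vector depends only on the tensor, not on the matrix.

\begin{claim}\label{claim:eigen}
Let $T$ be a symmetric $4$-linear form on $\R^d$. Suppose that $\lambda=\max_{\norm z=1}|T(z,z,z,z)|$ is attained at $x$. Let $B$ be a symmetric matrix such that
\[
|T(Ba,b,c,c')-T(a,Bb,c,c')|\le\rho
\]
for all unit vectors $a,b,c,c'$. Then $\lambda\norm{\Pi_xBx}\le\frac32\rho$.
\end{claim}

\begin{proof}
Replacing $T$ by $-T$ if necessary, assume $T(x,x,x,x)=\lambda$. For a unit vector $y\perp x$, evaluate the quartic form along $x\cos\varphi+y\sin\varphi$. It has a maximum at $\varphi=0$, so the first- and second-order conditions give
\[
T(x,x,x,y)=0\qquad\text{and}\qquad 12\,T(x,x,y,y)-4\lambda\le0.
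\]
The first condition holds for all $y\perp x$, so $T(x,x,x,z)=\lambda\ip{x,z}$ for every $z$.

Write $Bx=\alpha x+\kappa y$, where $\kappa=\norm{\Pi_xBx}$ and $y\perp x$ is a unit vector. Then
\[
T(x,By,x,x)=\lambda\ip{Bx,y}=\lambda\kappa,
\qquad
T(Bx,y,x,x)=\kappa\,T(y,y,x,x)\le\frac{\lambda\kappa}3.
\]
These two quantities differ by at most $\rho$, so $\frac23\lambda\kappa\le\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vanish}]
Let $T=T_{ijk}=T_{jik}$, and take $\lambda$ and $x$ as in Claim~\ref{claim:eigen}. Apply Claim~\ref{claim:move} to the triples $(i,j,k)$ and $(j,i,k)$. It shows that both $E_i-E_k$ and $E_j-E_k$ satisfy the hypothesis of Claim~\ref{claim:eigen} with $\rho=\Os(\delta)$. By misalignment, one of these two matrices $B$ has $\norm{\Pi_xBx}\ge\Delta$. Hence $\lambda=\Os(\delta/\Delta)$. Fact~\ref{fact:trace} gives $|t_{ijk}|\le d^2\lambda$.
\end{proof}

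\section{Gaussian Features and Approximate Truthfulness}\label{sec:gaussian}

We now return to Problem~\ref{prob:main}. Recall that $v=\nu^2+\sigma^2/m$.

\begin{theorem}\label{thm:gaussian}
There is an absolute constant $C$ with the following property. Let $n\ge1$, $d\ge2$, $\eta\in(0,1)$, $N=nd/\eta$ and $m\ge N^C$. Let the entries of $X_1,\dots,X_n$ be i.i.d.\ $\cN(0,1)$. Each of the following holds with probability at least $1-\eta$ over the designs.
\begin{itemize}
\item Every $\gamma$-truthful mechanism with $\gamma\le N^{-C}/m$ has risk at least $(1-\eta)vd$, and a dictator has risk at most $(1+\eta)vd$.
\item The coordinate-wise median of the local least-squares fits is $\gamma$-truthful for $\gamma=C(d+\log(n/\eta))/m$ and has risk at most $16vd/n$.
\end{itemize}
\end{theorem}

We need a lemma about random designs and a lemma about the median.

\begin{lemma}\label{lem:random}
In the setting of Theorem~\ref{thm:gaussian}, let $\eps=2N/\sqrt m$ and write $X_i^TX_i/m=I+\eps E_i$. With probability at least $1-\eta$, we have $\norm{E_i}\le1$ for all $i$ and the $E_i$ are $N^{-20}$-misaligned.
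\end{lemma}

\begin{lemma}\label{lem:median}
In the reduced model, suppose $\norm{A_i-I}\le\eps\le\frac12$ and $\Sigma_i\preceq2I$ for all $i$. The coordinate-wise lower median is $\frac{\eps^2}{1-\eps^2}$-truthful and has risk at most $16d/n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
By rescaling labels and outputs we may assume $v=1$. Fix designs of full column rank. Let $A_i=X_i^TX_i/m$, let $\theta_i$ be agent $i$'s least-squares fit, and let $r_i=y_i-X_i\theta_i$. Then $\ell_i(\beta)=(\beta-\theta_i)^TA_i(\beta-\theta_i)$ and
\[
\theta_i\sim\cN(\beta^*,\Sigma_i),\qquad\Sigma_i=\nu^2I+\frac{\sigma^2}mA_i^{-1}.
\]
If $\norm{A_i-I}\le\eps\le\frac12$, then $\norm{\Sigma_i-I}\le2\eps$.

The residuals $r_i$ are independent of $\theta$, and their law does not depend on $\beta^*$. Given a mechanism on labels, define a mechanism on profiles $\theta$ by drawing the residuals from this law and supplying the labels $X_i\theta_i+r_i$. The new mechanism has the same risk. It inherits $\gamma$-truthfulness, because the required inequality holds for each value of the residuals.

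Take $\eps=2N/\sqrt m$ and $\Delta=N^{-20}$, and suppose the event of Lemma~\ref{lem:random} occurs. For $C$ large,
\[
\eps+\sqrt\gamma/\eps\le2N^{1-C/2}+N^{-C/2}\le\Delta N^{-C_0}.
\]
Theorem~\ref{thm:main} now gives the lower bound. A dictator has risk $\tr\Sigma_1\le(1+2\eps)d\le(1+\eta)d$.

For the second statement, Fact~\ref{fact:wishart} and a union bound show that, with probability at least $1-\eta$,
\[
\max_i\norm{A_i-I}^2=O\bigl((d+\log(n/\eta))/m\bigr).
\]
Lemma~\ref{lem:median} completes the proof.
\end{proof}

\subsection{Random Designs Are Misaligned (Proof of Lemma~\ref{lem:random})}

A common eigenvector of two matrices must satisfy $2(d-1)$ equations, and the sphere has dimension only $d-1$. We make this count quantitative.

\begin{proof}
Let $A_i=X_i^TX_i/m$ and $\Delta=N^{-20}$. For $C$ large we have $\eps\le\frac12$. Let $\mathcal G$ be the event that $\norm{A_i-I}\le\eps$ for all $i$. Since $\E\norm{A_i-I}_F^2=d(d+1)/m$, Markov's inequality gives
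\[
\Pr[\mathcal G^c]\le\frac{nd(d+1)}{4N^2}\le\frac\eta2.
\]

The unit sphere has a $(\Delta/8)$-net of size at most $2d(16\sqrt d/\Delta)^{d-1}$. To construct it, divide each facet of $[-1,1]^d$ into $\lceil8\sqrt d/\Delta\rceil^{d-1}$ equal cubes and project their centers radially onto the sphere. The map $x\mapsto\Pi_xBx$ is $4\norm B$-Lipschitz on the sphere. So if $\mathcal G$ holds and misalignment fails for $(i,j,k)$, some net point $x$ satisfies
\begin{equation}\label{eq:net}
\norm{\Pi_xA_lx-\Pi_xA_kx}\le2\Delta\eps
\quad\text{and}\quad
\norm{X_lx}^2\ge m/2
\qquad\text{for both }l\in\{i,j\}.
\end{equation}

Fix $x$ and condition on $X_k$, $X_ix$ and $X_jx$. For $l\in\{i,j\}$, the vectors $\Pi_xA_lx=\frac1m(X_l\Pi_x)^TX_lx$ are then independent centered Gaussians on $x^\perp$, with variance $\norm{X_lx}^2/m^2$ in each coordinate. When $\norm{X_lx}^2\ge m/2$, each coordinate has density at most $\sqrt m$. Hence Equation~\eqref{eq:net} holds with probability at most
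\[
(4\Delta\eps\sqrt m)^{2(d-1)}=(64\Delta^2N^2)^{d-1}.
\]
A union bound over triples and net points gives total probability at most
\[
2dn^3\bigl(1024\sqrt d\,N^2\Delta\bigr)^{d-1}\le2dn^3N^{-7}\le\eta/2.
\]
Here we used $d\ge2$, $1024\le N^{10}$, $\sqrt d\le N$ and $dn^3\le\eta N^3$.
\end{proof}

\subsection{The Median Is Nearly Truthful (Proof of Lemma~\ref{lem:median})}

\begin{proof}
Fix the reports of all agents other than $i$. The outputs that agent $i$ can produce form a product of closed intervals. An honest report produces the Euclidean projection $\beta$ of $\theta_i$ onto this set. Let $r=\beta-\theta_i$, and assume $r\ne0$, since otherwise the honest loss is zero.

Every reachable output $\beta'$ satisfies $\ip{\beta'-\theta_i,r}\ge\norm r^2$. By Cauchy--Schwarz, $\norm r^4\le\ell_i(\beta')\cdot r^TA_i^{-1}r$. Kantorovich's inequality (Fact~\ref{fact:kantorovich}) then gives
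\[
\frac{\ell_i(\beta)}{\ell_i(\beta')}\le\frac{(r^TA_ir)(r^TA_i^{-1}r)}{\norm r^4}\le\frac1{1-\eps^2}.
\]

For the risk, fix a coordinate and $t>0$, and let $p=\Pr[\cN(0,2)>t]$. Comparing a square with its inscribed disk shows that $(1-2p)^2\ge1-e^{-t^2/4}$. The median exceeds the true coordinate by more than $t$ only if at least $n/2$ reports do. By the Chernoff bound, this has probability at most $(4p(1-p))^{n/2}\le e^{-nt^2/8}$. The same bound holds for the lower tail. The mean squared error in each coordinate is therefore at most $\int_0^\infty4te^{-nt^2/8}\,dt=16/n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Border and Jordan(1983)]{BJ83}
Kim C. Border and J.~S. Jordan.
Straightforward elections, unanimity and phantom voters.
\emph{Review of Economic Studies}, 50(1), 1983.

\bibitem[Caragiannis et~al.(2016)Caragiannis, Procaccia, and Shah]{CPS16}
Ioannis Caragiannis, Ariel D. Procaccia, and Nisarg Shah.
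Truthful univariate estimators.
In \emph{ICML}, 2016.

\bibitem[Chen et~al.(2018)Chen, Podimata, Procaccia, and Shah]{CPPS18}
Yiling Chen, Chara Podimata, Ariel D. Procaccia, and Nisarg Shah.
Strategyproof linear regression in high dimensions.
In \emph{EC}, 2018. arXiv:1805.10693.

\bibitem[Dekel et~al.(2010)Dekel, Fischer, and Procaccia]{DFP10}
Ofer Dekel, Felix Fischer, and Ariel D. Procaccia.
Incentive compatible regression learning.
\emph{Journal of Computer and System Sciences}, 76:759--777, 2010.

\bibitem[Dutta et~al.(2002)Dutta, Peters, and Sen]{DPS02}
Bhaskar Dutta, Hans Peters, and Arunava Sen.
Strategy-proof probabilistic mechanisms in economies with pure public goods.
\emph{Journal of Economic Theory}, 106(2), 2002.

\bibitem[El-Mhamdi et~al.(2023)El-Mhamdi, Farhadkhani, Guerraoui, and Hoang]{EFGH23}
El-Mahdi El-Mhamdi, Sadegh Farhadkhani, Rachid Guerraoui, and L\^e-Nguy\^en Hoang.
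On the strategyproofness of the geometric median.
In \emph{AISTATS}, 2023.

\bibitem[Gibbard(1977)]{Gib77}
Allan Gibbard.
Manipulation of schemes that mix voting with chance.
\emph{Econometrica}, 45(3), 1977.

\bibitem[Green and Laffont(1979)]{GL79}
Jerry R. Green and Jean-Jacques Laffont.
\emph{Incentives in Public Decision-Making}.
North-Holland, 1979.

\bibitem[Huang et~al.(2026)Huang, Pan, Mitzenmacher, Tambe, and Chen]{HPMTC26}
Yichen Huang, Yuqi Pan, Michael Mitzenmacher, Milind Tambe, and Yiling Chen.
Tight efficiency guarantees for strategyproof linear regression.
arXiv:2609.33976, 2026.

\bibitem[Lehmann and Casella(1998)]{LC98}
Erich L. Lehmann and George Casella.
\emph{Theory of Point Estimation}.
Springer, second edition, 1998.

\bibitem[Moulin(1980)]{Mou80}
Herv\'e Moulin.
On strategy-proofness and single peakedness.
\emph{Public Choice}, 35(4), 1980.

\bibitem[Myerson(1981)]{Mye81}
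Roger B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem[Perote and Perote-Pe\~na(2004)]{PP04}
Javier Perote and Juan Perote-Pe\~na.
Strategy-proof estimators for simple regression.
\emph{Mathematical Social Sciences}, 47(2), 2004.

\bibitem[Rochet(1987)]{Roc87}
Jean-Charles Rochet.
A necessary and sufficient condition for rationalizability in a quasi-linear context.
\emph{Journal of Mathematical Economics}, 16(2), 1987.

\bibitem[Vershynin(2018)]{Ver18}
Roman Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{Notation and Linear Algebra}

We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm of a matrix. For matrices, $\ip{A,B}=\tr(A^TB)$. The standard basis of $\R^d$ is $e_1,\dots,e_d$. Sums over tuples of agents run over ordered tuples.

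\begin{fact}\label{fact:trace}
For a symmetric $4$-linear form $T$ on $\R^d$,
\[
\Bigl|\sum_{p,q}T(e_p,e_p,e_q,e_q)\Bigr|\le d^2\max_{\norm x=1}|T(x,x,x,x)|.
\]
\end{fact}

Indeed, the sum equals $\frac13\E\,T(\zeta,\zeta,\zeta,\zeta)$ for $\zeta\sim\cN(0,I_d)$, and $\E\norm\zeta^4=d(d+2)\le3d^2$.

\begin{fact}[Kantorovich's Inequality]\label{fact:kantorovich}
If $A$ is symmetric with spectrum in $[1-\eps,1+\eps]$ and $\eps<1$, then $(r^TAr)(r^TA^{-1}r)\le\norm r^4/(1-\eps^2)$ for all $r$.
\end{fact}

\subsection{Gaussian Facts}

Let $\He_\alpha$ denote the probabilists' Hermite polynomial with multi-index $\alpha$.

\begin{fact}[Smoothing]\label{fact:smoothing}
Let $f$ be moderate and let $s\in[1/N,1]$. Then $\bar f$ is smooth, and the following hold.
\begin{enumerate}
\item[(i)] We have $\partial^\alpha\bar f(g)=s^{-|\alpha|}\E[f(g+sZ)\He_\alpha(Z)]$. For each integer $q\ge0$, the derivatives of order $r$ of $g\mapsto\E[f(g+sZ)(1+\norm Z^2)^q]$ have magnitude at most $N^{c_{q,r}}$ on the unit ball.
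\item[(ii)] If $f$ takes values in $\R^d$, the smoothing of $\ip{g_i,f}$ is $\ip{g_i+s^2\nabla_i,\bar f}$.
\item[(iii)] We have $\frac{d}{ds}\E f(sZ)=s\sum_{i,p}\partial_{i,e_p}^2\bar f(0)$.
\end{enumerate}
\end{fact}

Each statement follows by changing variables to $g+sZ$ and differentiating the resulting Gaussian kernel. No derivative falls on $f$. The bounds in (i) use $1/s\le N$ and $\E\norm Z^{2q}\le(nd+2q)^q$.

\begin{fact}[Change of Covariance]\label{fact:chi}
Let $V$ be a symmetric $k\times k$ matrix with $\norm{V-I}\le\rho\le1/(2\sqrt k)$. Then
\[
\bigl|\E_{\cN(0,V)}f-\E_{\cN(0,I)}f\bigr|\le2\rho\sqrt k\,\bigl(\E_{\cN(0,I)}f^2\bigr)^{1/2}.
\]
\end{fact}

This follows from Cauchy--Schwarz, because the $\chi^2$-divergence of $\cN(0,V)$ from $\cN(0,I)$ equals $\det(I-(V-I)^2)^{-1/2}-1\le4k\rho^2$.

\begin{fact}[{\citealp[Theorem 4.6.1]{Ver18}}]\label{fact:wishart}
There is an absolute constant $c$ such that, if $X\in\R^{m\times d}$ has i.i.d.\ standard Gaussian entries, $t\ge0$ and $m\ge d+t$, then $\norm{X^TX/m-I}\le c\sqrt{(d+t)/m}$ with probability at least $1-2e^{-t}$.
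\end{fact}

\end{document}
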